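# An elementary proof of the classification of eight notions of iterated conditioning under coherence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castronovo and Sanfilippo compared eight definitions of the iterated conditional $(B|K)|(A|H)$. For logically independent events they computed the associated sets of coherent assessments, and they concluded that only the definition of Gilio and Sanfilippo preserves four basic properties of conditioning. We derive these sets and this conclusion directly from the definition of coherence, zero probabilities included. Affine inequalities between truth tables give the bounds, and six explicit $3\times3$ arrays of weights show that they are sharp for all eight operations. We use no characterization theorem for coherence and no previously known bound on conjunctions. We also correct one entry of the classification, concerning the Łukasiewicz conjunction; the conclusion is unaffected.

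## 1. Introduction

Reasoning under uncertainty often involves conditionals whose antecedent and consequent are themselves conditionals. In subjective probability a simple conditional is represented by a conditional event, which can be true, false or void, and its probability is the price of a bet that is called off in the void case. There are several ways to iterate this construction, and the triviality results of Lewis [12] show that they cannot keep every familiar law.

Cooper [5] and Calabrese [1], de Finetti [6], and Farrell [7] define the iterated conditional as another conditional event. We denote their operations by $|_C$, $|_{dF}$ and $|_F$. Gilio and Sanfilippo [9] define it as a conditional random quantity built from a conjunction $\wedge_{gs}$, obtaining an operation $|_{gs}$. Castronovo and Sanfilippo [3, 4] applied the same construction to four trivalent conjunctions, obtaining $|_K$, $|_L$, $|_B$ and $|_S$.

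The main result of [4] is a classification of these eight operations. Under logical independence, it gives the exact sets of coherent assessments and decides four basic properties, P1–P4, and the Import-Export principle. Only $|_{gs}$ has all of P1–P4. The proof computes ten sets of coherent assessments separately. It uses a recursive characterization of coherence by linear systems, with further systems and cases when a conditioning event has probability zero. It also relies on the bounds for conjunctions in [9, 13] (see [8] for the quasi conjunction) and on the results for $|_{gs}$ in [11, 14]. We know of no later simplification.

Our purpose is to prove the classification from the definitions alone. Three observations make this short.

- Each bound follows from an affine inequality which is valid for all values of the parameters, so boundary cases need no separate Dutch books.
- Six arrays of weights on the same nine constituents give the extreme assessments for all the operations.
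- For the parameters at which we use them, these arrays give zero weight to at most one conditioning event, so no recursion is needed. The remaining parameters are reached by a limit.

The results are those of the papers just cited, and several ingredients also come from them. Three of the four inequalities in Table 1 correspond to planes used in [4]. Several of our arrays are, up to scaling and subdivision of constituents, solutions of systems considered there. Our contribution is the single argument which replaces the separate computations and the imported theorems.

One entry of the classification needs a correction. In Section 6.1 of the arXiv version of [4], which is the version we refer to, P1 is asserted for $|_L$. The argument uses idempotence, which $\wedge_L$ lacks, and Example 1 below disproves the assertion. We prove all the other entries as stated. The applications in [4] to Bayes' rule and to inference rules are not treated here.

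Section 2 contains the definitions and three short lemmas. Section 3 treats $|_C,|_{dF},|_F$, and Section 4 treats the other five operations. The classification is collected in Section 5.

## 2. Preliminary notions and basic properties

### 2.1. Conditional random quantities and coherence

We identify events with their indicators and write $\bar x=1-x$ for numbers as well as for events. All random quantities have finitely many values.

A conditional random quantity $Z$, with conditioning event $D\ne\emptyset$ and assessed prevision $p$, is *void* outside $D$, where it takes the value $p$. A bet on $Z$ with stake $s$ has gain $s(Z-p)$. In particular, if $P(A|H)=x$, then $A|H=AH+x\bar H$.

**Definition 1.** Consider an assessment $(p_k)$ on a finite family $(Z_k)$. A *Dutch book* is a nonempty subfamily, with real stakes $s_k$, such that $\sum s_k(Z_k-p_k)>0$ wherever some member of the subfamily is not void. The assessment is *coherent* if there is no Dutch book.

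Thus an assessment on a single quantity is coherent exactly when $\min_D(Z-p)\le0\le\max_D(Z-p)$. For a conditional event which can be both true and false, this means $p\in[0,1]$.

### 2.2. Inequalities and weights

Our first lemma is an affine form of the monotonicity of prevision (compare [10, Theorem 6]).

**Lemma 1.** *Let $(p_1,\dots,p_n)$ be coherent on $Z_1,\dots,Z_n$. If $c+\sum s_kZ_k\ge0$ wherever some $Z_k$ is not void, then $c+\sum s_kp_k\ge0$.*

*Proof.* Otherwise $\sum s_k(Z_k-p_k)>0$ wherever some $Z_k$ is not void, which is a Dutch book. ∎

A *weight* is a nonnegative function $m$ on the constituents, and we put $m(G)=\sum_\omega m(\omega)G(\omega)$. We say that $m$ *charges* $Z$ if $m(D)>0$. In that case the *mean* of $Z$ is $m(ZD)/m(D)$. We say that $m$ is *fair* for $Z$ if $m(Z-p)=0$, that is, if either $Z$ is not charged or its mean is $p$.

The next lemma is an easy special case of the usual procedure for checking coherence (see [4, Section 2.2] and compare [2]).

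**Lemma 2.** *Suppose that a weight $m$ is fair for all members of a family and charges all but at most one. If the assessment on the uncharged member, when there is one, is coherent by itself, then the whole assessment is coherent.*

*Proof.* Let $G$ be the gain of a Dutch book. It is positive on the conditioning events of the members involved and zero elsewhere. Since $m(G)=0$, none of these members is charged. So the Dutch book involves only the uncharged member, which is impossible. ∎

**Lemma 3.** *(i) If two weights charge $Z$ and give it means $z'\le z''$, then every $z\in[z',z'']$ is the mean of $Z$ under some convex combination of them.*

*(ii) If the previsions and the values of the quantities converge along a sequence of coherent assessments, and the conditioning events stay fixed, then the limit assessment is coherent.*

*Proof.* (i) The mean is continuous along the segment joining the two weights. (ii) A Dutch book for the limit consists of finitely many strict inequalities, so it is also a Dutch book for all late terms of the sequence. ∎

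### 2.3. Conjunctions of conditional events

Put $X=A|H$ and $Y=B|K$, with probabilities $x$ and $y$. We display quantities and weights as arrays with rows $AH,\bar AH,\bar H$ and columns $BK,\bar BK,\bar K$. All nine cells are possible when $A,B,H,K$ are logically independent. An asterisk marks a void cell, where a quantity equals its own prevision. Thus

$$
X=\begin{pmatrix}1&1&1\\0&0&0\\ *&*&*\end{pmatrix},\qquad
Y=\begin{pmatrix}1&0&*\\1&0&*\\1&0&*\end{pmatrix}.
$$

The conjunctions $W_i=X\wedge_iY$ of Kleene–de Finetti, Łukasiewicz, Bochvar, Sobociński and Gilio–Sanfilippo are, respectively,

$$
W_K=\begin{pmatrix}1&0&*\\0&0&0\\ *&0&*\end{pmatrix},\quad
W_L=\begin{pmatrix}1&0&*\\0&0&0\\ *&0&0\end{pmatrix},\quad
W_B=\begin{pmatrix}1&0&*\\0&0&*\\ *&*&*\end{pmatrix},
$$

$$
W_S=\begin{pmatrix}1&0&1\\0&0&0\\1&0&*\end{pmatrix},\quad
W_{gs}=\begin{pmatrix}1&0&y\\0&0&0\\x&0&*\end{pmatrix}.
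$$

We denote the prevision of the conjunction by $z$. Coherence requires $x,y,z\in[0,1]$. The bounds will involve

$$
T_L=\max\{x+y-1,0\},\quad T_M=\min\{x,y\},\quad
T_0^H=\frac{xy}{x+y-xy},\quad S_0^H=\frac{x+y-2xy}{1-xy},
$$

with $T_0^H(0,0)=0$ and $S_0^H(1,1)=1$.

For $x,y\in[0,1]$ and $T_L\le t\le T_M$, our six weights are

$$
m_1(t)=\begin{pmatrix}t&x-t&0\\y-t&1-x-y+t&0\\0&0&0\end{pmatrix},\quad
m_2=\begin{pmatrix}xy&0&0\\0&0&\bar xy\\0&x\bar y&0\end{pmatrix},\quad
m_3=\begin{pmatrix}0&x\bar y&0\\0&0&\bar x\bar y\\xy&0&0\end{pmatrix},
$$

$$
m_4=\begin{pmatrix}0&0&x\bar y\\0&\bar x\bar y&0\\\bar xy&0&0\end{pmatrix},\quad
m_5=\begin{pmatrix}0&0&x\\\bar xy&\bar x\bar y&0\\0&0&0\end{pmatrix},\quad
m_6=\begin{pmatrix}0&0&0\\0&0&0\\y&\bar y&0\end{pmatrix}.
$$

In each array the first two row sums form a multiple of $(x,\bar x)$, and the first two column sums form a multiple of $(y,\bar y)$. Hence all six weights, and their convex combinations, are fair for $X$ and $Y$.

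### 2.4. The basic properties and the Import-Export principle

Let $J=Y|X$ be an iterated conditional with prevision $\mu$, and let $W$ be the associated conjunction. The properties studied in [4] are the following.

- **P1.** $Y|X=W|X$.
- **P2.** $W\le J$, and hence $z\le\mu$.
- **P3.** $z=x\mu$.
- **P4.** Under logical independence, the coherent extensions $\mu$ of $(x,y)$ form the interval $[T_L/x,\,T_M/x]$ if $x>0$, and $[0,1]$ if $x=0$.

The *Import-Export principle* is the identity $(B|K)|A=B|AK$, for $AK\neq\emptyset$. Identities and inequalities are required to hold for every coherent assessment.

## 3. The iterated conditionals of Cooper–Calabrese, de Finetti and Farrell

**Definition 2.** For $i\in\{C,dF,F\}$, the iterated conditional $J_i=Y|_iX$ is the conditional event

$$
J_C=\begin{pmatrix}1&0&*\\ *&*&*\\1&0&*\end{pmatrix},\quad
J_{dF}=\begin{pmatrix}1&0&*\\ *&*&*\\ *&*&*\end{pmatrix},\quad
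J_F=\begin{pmatrix}1&0&*\\ *&*&*\\ *&0&*\end{pmatrix}.
$$

The associated conjunction $W$ is $W_S$ for $i=C$, and $W_K$ for $i=dF,F$.

**Remark 1 (Import-Export principle).** When $H=\Omega$ the third row disappears, and each array becomes that of $B|AK$. So all three operations satisfy the principle.

### 3.1. Properties P1 and P2

On $AH\bar K$, both $W_S$ and $W_S|_CX$ are true, whereas $J_C$ is void and its value $\mu$ can be less than $1$. Hence $|_C$ satisfies neither P1 nor P2.

Let $i\in\{dF,F\}$. The operation $|_i$ uses only the truth values of the consequent in the first row, and the cells of the third row where the consequent is false. Since $Y$ and $W_K$ agree in both respects, P1 holds. Moreover, wherever $W_K$ or $J_i$ is not void, either $W_K=0$ or $W_K=J_i=1$. Lemma 1 gives

$$z\le\mu, \tag{1}$$

so $W_K\le J_i$ also where both are void. Thus P2 holds.

### 3.2. Properties P3 and P4

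**Theorem 1.** *Let $A,B,H,K$ be logically independent and let $i\in\{C,dF,F\}$.*

*(a) The coherent assessments $(x,y,\mu)$ on $\{X,Y,J_i\}$ form the cube $[0,1]^3$.*

*(b) An assessment $(x,\mu,z)$ on $\{X,J_i,W\}$ is coherent if and only if $x,\mu\in[0,1]$ and*

$$
\begin{aligned}
x\mu&\le z\le\max\{x,\mu\} &&\text{for } i=C,\\
0&\le z\le x\mu &&\text{for } i=dF,\\
0&\le z\le T_0^H(x,\mu) &&\text{for } i=F.
\end{aligned}
$$

*Proof.* Coherence requires all the probabilities to lie in $[0,1]$.

(a) For $x<1$, the weight $m_5$ charges $X$ and $Y$ and does not charge $J_i$. So it is fair for all three, and Lemma 2 applies. The case $x=1$ follows by Lemma 3(ii).

(b) *Necessity.* Put $r=\min\{x,\mu\}$ and $s=x+\mu-x\mu\in[0,1]$. Table 1 evaluates four affine expressions. The cell $\bar H\bar K$ is omitted because all the quantities involved are void there, and a dash has the same meaning.

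| Expression | $AHBK$ | $AH\bar BK$ | $AH\bar K$ | $\bar AH$ | $\bar HBK$ | $\bar H\bar BK$ |
|---|---|---|---|---|---|---|
| $W_S-J_C+\mu(1-X)$ | $0$ | $0$ | $\bar\mu$ | $0$ | $\bar x\mu$ | $\bar x\mu$ |
| $X+J_C-W_S-r$ | $1-r$ | $1-r$ | $\mu-r$ | $\mu-r$ | $x-r$ | $x-r$ |
| $J_{dF}-\mu(1-X)-W_K$ | $0$ | $0$ | $\mu-z$ | $0$ | – | $x\mu$ |
| $\mu X+xJ_F-x\mu-sW_K$ | $0$ | $\bar x\mu$ | $\mu-sz$ | $0$ | – | $0$ |

*Table 1. The inequalities for the trivalent iterated conditionals.*

Every entry is nonnegative; in the last two rows we use (1). Lemma 1 gives, in order,

$$z\ge x\mu,\qquad z\le x+\mu-r=\max\{x,\mu\},\qquad z\le x\mu,\qquad sz\le x\mu.$$

These are the stated bounds. (For $i=F$ and $s=0$ we have $\mu=0$, so $z=0$ by (1).)

*Sufficiency.* Let $0<x,\mu<1$, and take the weights of Section 2.3 with $y=\mu$. The weights in Table 2 charge $W$ and give it the indicated means.

| $i$ | Lower bound | Weight | Upper bound | Weight |
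|---|---|---|---|---|
| $C$ | $x\mu$ | $m_1(x\mu)$ | $\max\{x,\mu\}$ | $m_5$ if $x\ge\mu$, otherwise $m_6$ |
| $dF$ | $0$ | $m_5$ | $x\mu$ | $m_1(x\mu)$ |
| $F$ | $0$ | $m_5$ | $T_0^H(x,\mu)$ | $m_2$ |

*Table 2. Weights attaining the bounds of Theorem 1.*

The weight $m_5$ charges $X$ and does not charge $J_i$. Each of the other weights charges the $J_i$ of its row and gives it mean $\mu$. So every listed weight is fair for $X$ and $J_i$ and charges at least one of them. The same holds for convex combinations of the two weights in a row. By Lemmas 3(i) and 2, every $z$ between the bounds is coherent.

The bounds are continuous on $[0,1]^2$; for $T_0^H$ at the origin, note that $0\le T_0^H\le T_M$. Hence Lemma 3(ii) covers the remaining values of $(x,\mu)$. ∎

**Remark 2 (Properties P3 and P4).** At $x=\mu=\frac12$, each interval in (b) has positive length, so P3 fails. By (a), $\mu=0$ is a coherent extension of $x=y=1$, so P4 fails.

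## 4. Iterated conditionals as conditional random quantities

**Definition 3.** Let $AH\ne\emptyset$, $i\in\{K,L,B,S,gs\}$ and $W=W_i$. The iterated conditional $J=Y|_iX$, with prevision $\mu$, is

$$J=W+\mu(1-X).$$

Since $J$ is built from $X$ and $W$, it is assessed together with them. As in [4, 14], the coherent extensions $\mu$ of $(x,y)$ are those for which $(x,y,z,\mu)$ is coherent for some $z$.

### 4.1. Property P3

The gain of a unit bet on $J$ is

$$J-\mu=W-\mu X=(W-z)-\mu(X-x)+(z-x\mu). \tag{2}$$

So the stakes $1,-1,\mu$ on $J,W,X$ give the constant gain $z-x\mu$, which coherence forces to be zero. This proves P3, and from now on $z=x\mu$. By (2), *every weight which is fair for $X$ and $W$ is fair for $J$.*

Following [4, 11], the bet on $J$ is called off in the cells where it returns the price $\mu$ whatever that price is. These are the cells where $W-\mu X$, with $z$ replaced by $x\mu$, vanishes identically in $\mu$. Explicitly, $J$ is void where

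- $W$ is not void and $W=X=0$, or
- $W$ is void and $X=x$.

This set of cells depends only on $i$ and $x$. When $x=0$ we have $z=0$, and therefore

$$J\text{ is not void}\iff X+W>0\qquad(x=0). \tag{3}$$

### 4.2. Properties P1 and P2

If $x>0$, then $\mu=z/x\ge0$. If $x=0$ and $\mu<0$, the gain $W-\mu X$ is a Dutch book by (3). Hence $\mu\ge0$ in all cases. It follows that $W\le J$ and $z=x\mu\le\mu$, which is P2.

For P1, let $i\ne L$. Then $X\wedge_iW=W$. Indeed, $\wedge_K$, $\wedge_B$ and $\wedge_S$ take the minimum of the truth values in the orders

$$\text{false}<\text{void}<\text{true},\qquad \text{void}<\text{false}<\text{true},\qquad \text{false}<\text{true}<\text{void},$$

respectively. For $\wedge_{gs}$, a conjunction of conjunctions is by definition the conjunction of the union of the two families [10].

Thus $J'=W|_iX$ equals $W+\nu(1-X)$, where $\nu$ is its prevision, and we must show that $\nu=\mu$. By P3 we have $x\mu=z=x\nu$, which settles the case $x>0$. If $x=0$, then (3) applies to both $J$ and $J'$, and

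$$(1+\nu)(J-\mu)-(1+\mu)(J'-\nu)=(\nu-\mu)(X+W).$$

If $\nu\ne\mu$, dividing by $\nu-\mu$ gives a Dutch book. So P1 holds for $|_K,|_B,|_S,|_{gs}$.

**Example 1 (P1 fails for $|_L$).** Let $A,B,H,K$ be logically independent. On $\bar HBK$ both $X$ and $W_L$ are void, so their Łukasiewicz conjunction is false there. Thus

$$X\wedge_LW_L=\begin{pmatrix}1&0&*\\0&0&0\\0&0&0\end{pmatrix}\ne W_L.$$

Give weight $1$ to each cell. The means of $X$, $Y$, $W_L$ and $X\wedge_LW_L$ are $\frac12,\frac12,\frac17,\frac18$. By (2) and Lemma 2, these values are jointly coherent with the previsions $\frac27$ for $Y|_LX$ and $\frac14$ for $W_L|_LX$. On $\bar AH$ the two iterated conditionals then take the different values $\frac27$ and $\frac14$.

### 4.3. Property P4

**Theorem 2.** *Let $A,B,H,K$ be logically independent and let $i\in\{K,L,B,S,gs\}$. An assessment $(x,y,z,\mu)$ on $\{X,Y,W,J\}$ is coherent if and only if $x,y\in[0,1]$, $z=x\mu$, and one of the following holds:*

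*(a) $x=0$, with $\mu\in[0,1]$ if $i\ne S$, and $\mu\ge0$ if $i=S$;*

*(b) $x>0$ and $z'\le z\le z''$, where $z'$ and $z''$ are given in Table 3.*

*In particular, for $x>0$ the coherent extensions $\mu$ of $(x,y)$ form the interval $[z'/x,\,z''/x]$.*

| $i$ | $z'$ | Weight | $z''$ | Weight |
|---|---|---|---|---|
| $K,L$ | $0$ | $m_3$ | $T_M$ | $m_1(T_M)$ |
| $B$ | $0$ | $m_3$ | $1$ | $m_2$ |
| $S$ | $T_L$ | $m_1(T_L)$ | $S_0^H$ | $m_4$ |
| $gs$ | $T_L$ | $m_1(T_L)$ | $T_M$ | $m_1(T_M)$ |

*Table 3. The bounds of Theorem 2, evaluated at $(x,y)$, and weights attaining them.*

*Proof.* We already know that $x,y,z\in[0,1]$ and $z=x\mu$ are necessary.

(a) Let $x=0$. The weight $m_5$ is fair for all four quantities and charges $X$, $Y$ and $W$. By Lemma 2, the assessment is coherent exactly when $\mu$ is coherent on $J$ alone. By (3), the cells where $J$ is not void are those of the first row, together with $\bar HBK$ when $i=S$. In the first row the least gain is $-\mu$ and the greatest is $1-\mu$. In the additional cell the gain is $1$. This gives (a).

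(b) *Necessity.* For $i\in\{K,L,gs\}$ we have $W\le X$ wherever one of the two is not void. Indeed, $X=1$ in the first row, $W=0$ in the second, and the non-void entries of $W$ in the third are $0$ or $x$. Lemma 1 gives $z\le x$, and by symmetry $z\le y$.

For $i\in\{S,gs\}$ we have $X+Y-1\le W$ on $H\vee K$. If $X$ or $Y$ is false, the left side is at most $0$. In the other cells $(X,Y)$ is $(1,1)$, $(1,y)$ or $(x,1)$, and the left side equals $W_{gs}\le W_S$. Hence $z\ge T_L$.

For $i=S$ we also have

$$(1-xy)W_S\le\bar yX+\bar xY\quad\text{on }H\vee K.$$

The left side is nonzero only in the same three cells, where the right side is at least $\bar y+\bar xy=\bar yx+\bar x=1-xy$. Hence $(1-xy)z\le x+y-2xy$. Together with $z\le1$, this gives $z\le S_0^H$.

*Sufficiency.* Let $x>0$ and $0<y<1$. Each weight in Table 3 gives $W$ the indicated mean, and is positive on a cell of the first row where $W$ is not void. In such a cell $X=1$, so $X$ and $J$ are not void either.

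Given $z\in[z',z'']$, Lemma 3(i) provides a convex combination of the two weights which is fair for $X$, $Y$ and $W$. By (2) it is also fair for $J$, with $\mu=z/x$. It charges $X$, $W$ and $J$, so the assessment is coherent by Lemma 2.

For fixed $x>0$, the bounds are continuous in $y\in[0,1]$ (note that $S_0^H(1,y)=1$ for all $y$), and the conditioning events do not change. Lemma 3(ii) therefore covers $y=0$ and $y=1$. ∎

**Remark 3 (Property P4).** For $|_{gs}$, Theorem 2 gives exactly the intervals in P4. For $|_K,|_L,|_B$, it allows $\mu=0$ at $x=y=1$. For $|_S$, it allows $\mu=2$ at $(x,y)=(\frac12,1)$. So these four operations fail P4.

### 4.4. Import-Export principle

Let $H=\Omega$, so that the third row disappears, and let $A,B,K$ be logically independent. Take $x=y=\frac12$. By Lemma 2 with the weight $m_1(\frac18)$, the values $z=\frac18$ and $\mu=P(B|AK)=\frac14$ are jointly coherent with $(x,y)$, for each of the five operations.

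On $A\bar K$ we have $B|AK=\frac14$. In the same cell $(B|K)|_iA=W_i$, which equals $\frac18$ for $i=K,L,B$, equals $1$ for $i=S$, and equals $\frac12$ for $i=gs$. Hence all five operations fail the principle.

## 5. Conclusions

Theorems 1 and 2 recover the sets of coherent assessments and the propagation rules of [4] for the eight iterated conditionals. Sections 3 and 4 together prove the following classification.

**Theorem 3.** *For logically independent events, the properties of Section 2.4 hold or fail as shown in Table 4. In particular, $|_{gs}$ is the only one of the eight operations which satisfies all of P1–P4.*

| | $C$ | $dF$ | $F$ | $K$ | $L$ | $B$ | $S$ | $gs$ |
|---|---|---|---|---|---|---|---|---|
| P1 | no | yes | yes | yes | **no** | yes | yes | yes |
| P2 | no | yes | yes | yes | yes | yes | yes | yes |
| P3 | no | no | no | yes | yes | yes | yes | yes |
| P4 | no | no | no | no | no | no | no | yes |
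| Import-Export | yes | yes | yes | no | no | no | no | no |

*Table 4. The classification. The entry in bold is the one corrected by Example 1.*

The proofs of the positive entries for P1, P2, P3 and Import-Export do not require all nine cells to be possible. These entries therefore also hold under logical dependencies, whenever the objects involved are defined.

## References

[1] P. Calabrese, Reasoning with uncertainty using conditional logic and probability, in: *First International Symposium on Uncertainty Modeling and Analysis*, IEEE, 1990.

[2] A. Capotorti, B. Vantaggi, Locally strong coherence in inference processes, *Annals of Mathematics and Artificial Intelligence* 35 (2002).

[3] L. Castronovo, G. Sanfilippo, Iterated conditionals, trivalent logics, and conditional random quantities, in: *Scalable Uncertainty Management (SUM 2022)*, Springer, 2022.

[4] L. Castronovo, G. Sanfilippo, A probabilistic analysis of selected notions of iterated conditioning under coherence, *International Journal of Approximate Reasoning* 165 (2024) 109088; arXiv:2308.10338.

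[5] W. S. Cooper, The propositional logic of ordinary discourse, *Inquiry* 11 (1968).

[6] B. de Finetti, La logique de la probabilité, in: *Actes du Congrès International de Philosophie Scientifique*, Hermann, Paris, 1936.

[7] R. J. Farrell, Material implication, confirmation, and counterfactuals, *Notre Dame Journal of Formal Logic* 20 (1979).

[8] A. Gilio, G. Sanfilippo, Quasi conjunction, quasi disjunction, t-norms and t-conorms: probabilistic aspects, *Information Sciences* 245 (2013); arXiv:1303.5016.

[9] A. Gilio, G. Sanfilippo, Conditional random quantities and compounds of conditionals, *Studia Logica* 102 (2014) 709–729.

[10] A. Gilio, G. Sanfilippo, Generalized logical operations among conditional events, *Applied Intelligence* 49 (2019); arXiv:1804.10447.

[11] A. Gilio, G. Sanfilippo, Iterated conditionals and characterization of p-entailment, in: *ECSQARU 2021*, Springer, 2021; arXiv:2109.04776.

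[12] D. Lewis, Probabilities of conditionals and conditional probabilities, *Philosophical Review* 85 (1976) 297–315.

[13] G. Sanfilippo, Lower and upper probability bounds for some conjunctions of two conditional events, in: *Scalable Uncertainty Management (SUM 2018)*, Springer, 2018, 260–275.

[14] G. Sanfilippo, N. Pfeifer, D. E. Over, A. Gilio, Probabilistic inferences from conjoined to iterated conditionals, *International Journal of Approximate Reasoning* 93 (2018) 103–118.
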